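# How Many Sensors Does Active Energy Breakdown Need? A Turán Staircase of Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative sensing estimates appliance-level energy use in many homes from their bills and a few sub-meters. Jia, Batra, Wang and Whitehouse proposed to place the sub-meters actively, by low-rank tensor completion. How much accuracy a given number of sub-meters can buy was left undetermined.

In this work, we find the optimal dependence of the worst-case error on the Gaussian noise level $\sigma$ for every budget $K$. We consider non-negative tensors of rank $r$ with $N\ge r-1$ appliances, well-conditioned seasons and $r$ pilot homes in general position. Bills may include unmetered load, and appliance factors may be arbitrarily degenerate.

Let $t_q(r)$ be the number of edges of the balanced complete $q$-partite graph on $r$ vertices. For $1\le q<r$, the minimax error is of order $\sigma^{1-1/q}$ when $N+t_q(r)\le K<N+t_{q+1}(r)$. It is of order $\sigma$ once $K\ge N+\binom r2$. The constants do not depend on the number of homes. Two rounds of installation attain these rates, and no sequential policy improves them. In contrast, passive placement needs $Nr$ sensors before its error vanishes with $\sigma$. So does the selection rule of Jia et al. when it is given the true factors.

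**Keywords:** active learning, tensor completion, energy breakdown, minimax lower bounds

## 1 Introduction

An energy breakdown tells a household how much each appliance consumes. Metering every appliance is expensive, so collaborative sensing infers most readings from monthly bills and from meters in other homes [2, 3]. Jia et al. [1] arrange the readings as a home × appliance × month tensor of low canonical polyadic (CP) rank. Their algorithm, ActSense, installs sensors on the ⟨home, appliance⟩ pairs whose predictions are least certain. They report savings over random placement, and argue that no other placement reaches the same accuracy with fewer sensors.

Their argument compares two upper bounds after one selection step, and presupposes a good initialization of the factors. It does not say what the best possible deployment achieves. We therefore ask: *with $K$ permanent sensors, how fast can the worst-case reconstruction error decrease as the readings become more accurate?*

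Three features separate this question from ordinary tensor completion. First, the bills reveal the home and season factors up to one $r\times r$ change of basis, so the budget need not grow with the number of homes. Second, a sensor returns a whole time series. Usually that series supplies $r$ new numbers, but for an appliance that is nearly proportional to the bill it may supply only one. Third, the differences between appliances can occur at several scales, and an accurately measured appliance can stand in for sensors on another only if their scales are comparable.

We show that these features produce a staircase with exact integer thresholds. Under the assumptions of Section 3.1, the minimax error has the following order.

| Budget $K$ | Error |
|---|---|
| $K<N+\lfloor r^2/4\rfloor$ | $1$ |
| $N+\lfloor r^2/4\rfloor\le K<N+t_3(r)$ | $\sigma^{1/2}$ |
| $N+t_q(r)\le K<N+t_{q+1}(r)$, for $2\le q<r$ | $\sigma^{1-1/q}$ |
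| $K\ge N+\binom r2$ | $\sigma$ |

The second row is the case $q=2$ of the third and occurs when $r\ge3$. For six appliances and rank four, nine sensors leave an error floor. The tenth, eleventh and twelfth sensors give $\sigma^{1/2}$, $\sigma^{2/3}$ and $\sigma$.

The upper bounds come from a two-round algorithm that uses only linear algebra. The lower bounds hold for every randomized sequential policy, even one that sees exact bills and receives each sensor's entire time series at once. We also prove that the ActSense score, evaluated at the true factors, needs $Nr$ sensors in the worst case. This exceeds the optimal budget by a factor tending to $r$ as $N$ grows.

## 2 Related Work

Factorization methods for energy breakdown were developed by Batra et al. [2, 3], and the active problem was introduced in [1]. We use that model, including its treatment of the bill as one more appliance. These works give no lower bound on the number of sensors.

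A sensor observes a fiber of the tensor. Sørensen and De Lathauwer [4] and Kanatsoulis et al. [5] give uniqueness conditions for CP decomposition from fixed patterns of fibers. Krishnamurthy and Singh [6] and Haselby et al. [7] sample adaptively and count entries. The latter rely on simultaneous diagonalization [9], and hence on pairwise independent columns in the third factor. The closest noisy result is Zhang's Cross scheme [8]. It matches the parameter count of the Tucker model and has matching error bounds when the relevant singular values exceed the noise. Our staircase arises where such separation conditions fail, and its thresholds are not the parameter count of the model.

Commutation between normalized slices of a tensor goes back to Strassen [10]. Coron, Notarnicola and Wiese [12] and Koiran [11] recover missing blocks of commuting matrices by solving linear systems, under rank conditions that hold generically. Kothari, Moitra and Wein [13] use the related Koszul–Young flattenings. We borrow the idea of linearizing commutation. What we need in addition is a sharp number of columns that works stably for *every* spectrum.

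Fractional minimax exponents caused by merging components are familiar from finite mixtures [15], where they concern the latent parameters. Here they concern the tensor itself and are controlled by the budget. To our knowledge, neither the exponents nor the thresholds were previously known.

## 3 Methodology

We first define the problem. We then turn it into the completion of commuting matrices, describe the algorithm, and analyze its optimality. Complete proofs are in the Supplementary.

### 3.1 Problem Statement

There are $M$ homes, $N$ appliances and $T$ months, with $r\ge2$, $N\ge r-1$, $M\ge r$ and $T\ge2r$. The factors $H\in\mathbb R^{M\times r}$ and $S\in\mathbb R^{T\times r}$ have rows $h_i$ and $s_t$. The time series of appliance $j$ in home $i$ is
$$E_{ij}=S\,\mathrm{diag}(a_j)\,h_i\in\mathbb R^T .$$
Index $j=0$ is the bill, normalized by $a_0=\mathbf 1$. We write $s_{\min}$ for the smallest singular value, $\circ$ for the entrywise product and $e_1,\dots,e_r$ for the standard basis. Unmarked norms are Euclidean or spectral.

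The class $\mathcal E_\kappa$ is defined by three conditions.

- **(A1) Bounded factors.** The entries of $H$ and $S$ lie in $[0,1]$. Entrywise, $a_j\ge0$ and $\sum_{j\ge1}a_j\le\mathbf 1$.
- **(A2) Informative seasons.** For the windows $J_1=\{1,\dots,\lfloor T/2\rfloor\}$ and $J_2=\{\lfloor T/2\rfloor+1,\dots,T\}$, the corresponding row blocks of $S$ have $s_{\min}\ge1/\kappa$.
- **(A3) Pilot homes in general position.** For each $k\le r$, every $k\times k$ submatrix of the first $k$ rows of $H$ has $s_{\min}\ge1/\kappa$.

Homes $1,\dots,r$ are the *pilots*. Some condition like (A3) is needed: if each home loaded on a single component, a sensor would reveal just one entry of one $a_j$.

Call $(H,S)$ *interior* if its entries lie in $[1/\kappa,1-1/\kappa]$, conditions (A2) and (A3) hold with $2/\kappa$, and $s_{\min}(H)\ge\sqrt M/\kappa$. We assume $\kappa\ge\kappa_0(r,T)$, large enough that an interior pair exists for every $M$. To obtain one, take $S$ and the pilot rows of $H$ from the Cauchy matrix $(1/(x+y))_{x,y\ge1}$, and repeat the pilot rows cyclically.

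Bills are always observed. A sensor on $(i,j)$ reports $E_{ij}$ from its installation onward. Every reading carries independent $\mathcal N(0,\sigma^2)$ noise. A *policy* knows $\sigma,r,\kappa$, may randomize, installs at most $K$ sensors, and finally outputs $\hat E$. Its error is
$$\|\hat E-E\|_{\rm rms}=\Big(\frac1{MNT}\sum_{i=1}^M\sum_{j=1}^N\|\hat E_{ij}-E_{ij}\|^2\Big)^{1/2}.$$
Let $R(K,\sigma)$ be the infimum over policies of the largest expected error on $\mathcal E_\kappa$. Positive constants $c,C$ depend only on $N,T,r,\kappa,K$ unless stated otherwise.

The Turán number $t_q(r)$ is the largest number of edges in a complete $q$-partite graph on $r$ vertices. It is attained by parts that are as equal as possible. Thus $t_1(r)=0$, $t_2(r)=\lfloor r^2/4\rfloor$ and $t_r(r)=\binom r2$.

### 3.2 Completion from Commutation

Let $P$ have columns $h_1,\dots,h_r$. The pilots' bills form the matrix $B=SP$. Put
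$$\mathcal A=\{P^{-1}\mathrm{diag}(y)P:y\in\mathbb R^r\},\qquad X_j=P^{-1}\mathrm{diag}(a_j)P .$$
The $X_j$ commute, $X_0=I$, and
$$E_{ij}=BX_jB^+E_{i0}. \tag{1}$$
For a pilot $i$, this reads $E_{ij}=BX_je_i$. A sensor on $(i,j)$ therefore measures column $i$ of $X_j$.

The first column already determines the size of an element of $\mathcal A$. If $X=P^{-1}\mathrm{diag}(y)P$, then $y\circ h_1=PXe_1$. Since $\|P\|\le r$, $\|P^{-1}\|\le\kappa$, and all entries of $h_1$ are at least $1/\kappa$,
$$\|X\|\le\kappa^2r^2\|Xe_1\|\qquad(X\in\mathcal A). \tag{2}$$

The next two lemmas show that each additional independent matrix saves one column in all of them. In both, $1\le n\le r-1$ and $k=r-n+1$. We take $Y_0=I$ and $Y_1,\dots,Y_n\in\mathcal A$, and let $W_p$ consist of the first $k$ columns of $Y_p$.

**Lemma 1.** *Suppose $Y_0,\dots,Y_n$ are linearly independent. If $r\times r$ matrices $D_0=0,D_1,\dots,D_n$ satisfy $D_pW_l=D_lW_p$ for all $0\le l,p\le n$, then every $D_p$ is zero.*

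Given estimates $\hat W_1,\dots,\hat W_n$, set $\hat W_0=W_0$. The procedure **Complete** takes the minimum-norm least-squares solution of
$$\hat Y_p\hat W_0=\hat W_p\quad(1\le p\le n),\qquad \hat Y_p\hat W_l=\hat Y_l\hat W_p\quad(1\le l<p\le n). \tag{3}$$
It then replaces any $\hat Y_p$ of norm greater than $3\kappa^2r^2$ by zero.

**Lemma 2.** *If $\|\hat W_p-W_p\|\le\Delta$ for all $p$, and the first columns of $\hat W_0,\dots,\hat W_n$ are orthonormal, then Complete returns $\|\hat Y_p-Y_p\|\le C\Delta$.*

No eigenvalue gap enters the constant.

### 3.3 Two-Round Sensing

The first round measures the scales at which appliances differ. The second groups comparable scales and applies Lemma 2 to each group. Let $\hat B$ denote the observed pilot bills. We estimate $X_je_i$ by applying $\hat B_J^+$ to the readings of sensor $(i,j)$ in a window $J$. We use $J_1$ for $i=1$ and $J_2$ otherwise.

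**Algorithm 1** (input $q\in\{2,\dots,r\}$).

1. Meter all $N$ appliances of home 1. At the end of $J_1$, let $v_j$ be the estimate of $X_je_1$.
2. Run Gram–Schmidt with pivoting [14], starting from $u_0=e_1$ and $\varepsilon_0=1$. For $p=1,\dots,r-1$, choose an unused $j_p$ whose $v_{j_p}$ is farthest from $\mathrm{span}(u_0,\dots,u_{p-1})$. Let $\varepsilon_p$ be that distance and $u_p$ the normalized residual. If $\varepsilon_p=0$, take any unit vector orthogonal to that span. Write $v_j=\sum_{p=0}^{r-1}c_{jp}\varepsilon_pu_p$, with $c_{jp}=0$ when $\varepsilon_p=0$.
3. Put $n_0=0$. For $g=1,\dots,q-1$, define
$$n_g=\begin{cases}\#\{p\ge1:\varepsilon_p>\sigma^{g/q}\},&q<r,\\ \min\big(g,\#\{p\ge1:\varepsilon_p>0\}\big),&q=r.\end{cases}$$
*Level $g$* consists of the indices $n_{g-1}<p\le n_g$. For each such $p$, meter appliance $j_p$ in homes $2,\dots,r-n_g+1$.
4. Define $Z_0=I$ and $Z_p=X_{j_p}-\sum_{l<p}c_{j_pl}Z_l$. Estimate columns of $Z_p$ by the same linear combinations of estimated columns.
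5. For each nonempty level $g$, apply Complete with $n=n_g$ to the estimated columns of $Y_p=Z_p/\varepsilon_p$, $p\le n_g$. Set $\hat Z_p=\varepsilon_p\hat Y_p$ for $p$ in level $g$. Set $\hat Z_0=I$, and $\hat Z_p=0$ for $p>n_{q-1}$.
6. Put $\hat X_j=\sum_pc_{jp}\hat Z_p$. Substitute $\hat B$, $\hat X_j$ and the observed bills into (1), and clip the entries to $[0,r]$.

The second round uses
$$\sum_{g=1}^{q-1}(n_g-n_{g-1})(r-n_g)\le t_q(r) \tag{4}$$
sensors. Indeed, the sum counts the edges of the complete $q$-partite graph with parts of sizes $n_1,\,n_2-n_1,\dots,\,r-n_{q-1}$.

### 3.4 Convergence Analysis

For lower bounds we grant the policy *full access*. It receives all bills without noise at the outset. It installs sensors one at a time, and each immediately returns its noisy readings for all $T$ months. Such a policy can simulate any policy of Section 3.1.

**Theorem 1.** *In the setting of Section 3.1, the following hold.*

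*(i) For $2\le q\le r$, Algorithm 1 uses at most $N+t_q(r)$ sensors. For every $\sigma\in[0,1]$, its expected error on $\mathcal E_\kappa$ is at most $C\sigma^{1-1/q}$ if $q<r$, and at most $C\sigma$ if $q=r$.*

*(ii) Let $1\le q\le r-1$, $K<N+t_{q+1}(r)$ and $\sigma\in(0,1]$. Every policy has expected error at least $c\sigma^{1-1/q}$ on some tensor in $\mathcal E_\kappa$. For $q=1$, the bound $c$ also holds at $\sigma=0$. For every $K$, the bound $c\sigma$ holds. These bounds remain true with full access and with the bills fixed to those of any interior pair.*

*Consequently $R(K,\sigma)$ has the order shown in Section 1, and $R(K,0)=0$ if and only if $K\ge N+\lfloor r^2/4\rfloor$.*

*Proof sketch.* Put $\tau=\sigma^{1/q}$ with $q<r$. Scales within one level differ by a factor $O(1/\tau)$, so Lemma 2 gives error $O(\sigma/\tau)$. The discarded scales are at most $\tau^{q-1}=\sigma/\tau$.

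For the lower bound, we use appliances that differ from a multiple of the bill by rank-one terms at scales $1,\tau,\dots,\tau^{q-1}$. A triangular change of basis leaves the bills fixed and moves these terms by $\tau^{q-1}$. Its side effects on other appliances have size $\tau^q=\sigma$ and are hidden by the noise. There are $N+t_{q+1}(r)$ free parameters, and each sensor reveals essentially one linear function of them. ∎

Two consequences are worth recording.

**Generic tensors do not avoid the staircase.** For $\sigma>0$, the risk of a fixed policy of Section 3.1 with clipped output is continuous in the factors. The hard instances are interior points of the parameter set. Hence the same minimax rates hold on every dense subset of that set.

**Long observation does not replace sensors.** Suppose seasons repeat yearly, one year of $S$ has $s_{\min}\ge1/\kappa$, and $2m$ years are observed at a fixed noise level. Averaging each block of $m$ years reduces this to $T=24$ with noise $\sigma/\sqrt m$. Under full access these averages are sufficient statistics, and our hard instances preserve periodicity. The steps of the staircase become $m^{-1/4},m^{-1/3},\dots$, ending at $m^{-1/2}$.

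## 4 Analytical Evaluation

We compare guarantees in this section. We have not run experiments on metered data.

### 4.1 Baseline Algorithms

- **Diagonalization** [9]. Meter one appliance in all pilots and the others in home 1. Without noise, this succeeds if the first appliance's factor has distinct entries.
- **Cross.** Adapting [8], meter home 1 fully and then all $r-1$ pivot appliances in every pilot. This measures every $Z_p$ directly.
- **Passive.** The placement may depend on bills and random bits, but not on sensor readings. Random placement is an example.
- **Oracle ActSense.** Each month, until the budget is spent, select the $L$ unmetered pairs with the largest score of [1], evaluated at the true factors:
$$\sum_{t'}k(t',t)\Big(\alpha_1\|a_y\circ s_{t'}\|_{A_x^{-1}}+\alpha_2\|h_x\circ s_{t'}\|_{C_y^{-1}}\Big). \tag{5}$$
Here $A_x$ is $\lambda_1I$ plus the sum of $(a_j\circ s_u)(a_j\circ s_u)^\top$ over observed entries $(x,j,u)$. Likewise, $C_y$ is $\lambda_2I$ plus the sum of $(h_i\circ s_u)(h_i\circ s_u)^\top$ over observed entries $(i,y,u)$. The $\alpha$'s and $\lambda$'s are positive, $k\ge0$ and $k(t,t)=1$. The final estimator may be any function of the schedule and the observations.

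### 4.2 Budget Size

**Theorem 2.** *In the setting of Section 3.1, let $K<Nr$. For passive placement and for Oracle ActSense, the worst-case expected error on $\mathcal E_\kappa$ is bounded below by a positive number independent of $\sigma\ge0$. For Oracle ActSense, this number may also depend on $M$ and on the rule's parameters.*

Metering all pilots fully uses $Nr$ sensors and gives error $O(\sigma)$ by (1), so the passive threshold is exact.

| Method | Sensors | $N=6,\ r=4$ | Worst-case error |
|---|---|---|---|
| Diagonalization | $N+r-1$ | 9 | floor for $r\ge4$ |
| Passive, Oracle ActSense | $<Nr$ | $\le23$ | floor |
| Cross | $N+(r-1)^2$ | 15 | $O(\sigma)$ |
| Algorithm 1, $q<r$ | $N+t_q(r)$ | 10, 11 | $\Theta(\sigma^{1-1/q})$ |
| Algorithm 1, $q=r$ | $N+\binom r2$ | 12 | $\Theta(\sigma)$ |

Theorem 2 does not contradict the one-step comparison of upper bounds in [1]. It shows that maximizing that score does not minimize the worst-case number of sensors. We do not prove the $Nr$ bound for ActSense with estimated factors, although Theorem 1(ii) applies to it.

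## 5 Discussions

- **Bills without a remainder.** The experiments in [1] set the bill equal to the sum of the appliances. If $\sum_ja_j=\mathbf 1$ is known, one appliance can be recovered by subtraction. For $N\ge2r-1$, the Supplementary shows that each threshold then lies between $N-r+t_q(r)$ and $N-1+t_q(r)$. Its exact value is open.
- **Monthly limits.** Algorithm 1 only needs each round to be followed by a window satisfying (A2). Given enough months, a cap on monthly installations adds waiting time but no sensors.
- **Constants and model error.** Our rates are sharp in $\sigma$ and our thresholds are exact, but we have not optimized the constants in $N,T,r,\kappa,K$. The lower bounds use nearly degenerate appliance factors, so a promise of separation can reduce the budget. The upper bounds assume exact low rank.

## 6 Conclusion

For exactly low-rank data with informative seasons and pilots in general position, the worst-case accuracy of active energy breakdown improves in discrete steps. Vanishing error requires exactly $N+\lfloor r^2/4\rfloor$ sensors, and error proportional to the noise requires exactly $N+\binom r2$. Turán numbers locate every step in between, and two rounds of installation attain each one.

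## Supplementary

### Proof of Lemma 1

Write $Y_p=P^{-1}\mathrm{diag}(y_p)P$. The space $V=\mathrm{span}(y_0,\dots,y_n)$ has dimension $n+1$ and contains $y_0=\mathbf 1$. Let $P_k$ consist of the first $k$ columns of $P$. By (A3), any $k$ rows of $P_k$ are independent.

Fix a row index, and let $\varphi(y_p)^\top$ be that row of $D_pP^{-1}$. Extend $\varphi$ linearly to $V$, and note that $\varphi(\mathbf 1)=0$. The chosen row of $D_pW_l$ is $(\varphi(y_p)\circ y_l)^\top P_k$. By hypothesis, the alternating bilinear map
$$\psi(y,y')=\varphi(y)\circ y'-\varphi(y')\circ y$$
satisfies $\psi(y,y')^\top P_k=0$ for all $y,y'\in V$. Hence any value of $\psi$ with at most $k$ nonzero entries is zero.

Choose a set $Q$ of $n+1$ coordinates onto which $V$ projects bijectively. Let $(f_\alpha)_{\alpha\in Q}$ be the basis of $V$ that restricts to the standard basis on $Q$. For $\alpha\ne\alpha'$, both $f_\alpha$ and $f_{\alpha'}$ vanish on the $n-1$ coordinates of $Q\setminus\{\alpha,\alpha'\}$. So $\psi(f_\alpha,f_{\alpha'})$ has at most $r-n+1=k$ nonzero entries, and is zero.

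By bilinearity, $\psi=0$. Thus $\varphi(y)=\psi(y,\mathbf 1)=0$ for all $y\in V$. The row was arbitrary, so every $D_p=0$. ∎

### Proof of Lemma 2

Write (3) as $\mathcal L_{\hat W}\hat Y=\hat w$. The operator $\mathcal L_{\hat W}$ and the vector $\hat w$ depend linearly on $\hat W$. Commutation gives $\mathcal L_WY=w$.

Consider all tuples $(P,Y_1,\dots,Y_n)$ allowed by (A1) and (A3) for which $[Y_0e_1,\dots,Y_ne_1]$ has singular values in $[1/2,3/2]$. This set is closed, and it is bounded by (2). On it, $\mathcal L_W$ is continuous, and is injective by Lemma 1. By compactness, $s_{\min}(\mathcal L_W)\ge c$ throughout the set.

Let $\Delta\le\Delta_0$ for a small constant $\Delta_0$. Orthonormality of the estimated first columns places our tuple in this set. Also $s_{\min}(\mathcal L_{\hat W})\ge c/2$. Therefore
$$\hat Y-Y=\mathcal L_{\hat W}^+\big((\hat w-w)-(\mathcal L_{\hat W}-\mathcal L_W)Y\big)$$
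has norm at most $C\Delta$. Since $\|Y_p\|\le2\kappa^2r^2$, no truncation occurs when $\Delta_0$ is small.

If $\Delta>\Delta_0$, truncation and (2) give $\|\hat Y_p-Y_p\|\le\kappa^2r^2(4+\Delta)\le C\Delta$. ∎

### Proof of Theorem 1(i)

The sensor count is (4). Let $\delta$ be the largest absolute noise among all $r(N+1)T$ readings that the pilots could produce. Then $\mathbb E\delta\le C\sigma$. For a small constant $\delta_0$, the event $\delta>\delta_0$ has probability at most $C\sigma$. Because of clipping, it contributes at most $C\sigma$ to the expected error. Assume from now on that $\delta\le\delta_0$.

**Columns.** For both windows, $s_{\min}(B_J)\ge\kappa^{-2}$. Hence $\|\hat B_J^+-B_J^+\|\le C\delta$, and the same holds for $\hat B^+$. Every estimated column of an $X_j$ thus has error at most $C\delta$.

**Residuals.** Pivoting gives $C\ge\varepsilon_1\ge\dots\ge\varepsilon_{r-1}$, and $|c_{jp}|\le1$ for $p\ge1$. Also $|c_{j0}|\le C$. So $Z_p\in\mathcal A$ is a combination of $I,X_{j_1},\dots,X_{j_p}$ with bounded coefficients. By induction on $p$, its estimated first column is exactly $\varepsilon_pu_p$. Thus $\|Z_pe_1-\varepsilon_pu_p\|\le C\delta$. Applying (2) twice gives
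$$\|Z_p\|\le C(\varepsilon_p+\delta),\qquad \Big\|X_j-\sum_pc_{jp}Z_p\Big\|\le C\delta. \tag{6}$$

**Levels.** Fix a nonempty level $g$. Every appliance $j_l$ with $1\le l\le n_g$ is metered in at least the first $r-n_g+1$ homes. That many columns of each $Z_l/\varepsilon_l$ are therefore known to within $\Delta=C\delta/\varepsilon_{n_g}$. Their estimated first columns are the orthonormal vectors $u_l$. Lemma 2 yields
$$\|\hat Z_p-Z_p\|\le C\delta\,\varepsilon_p/\varepsilon_{n_g}\qquad(p\text{ in level }g). \tag{7}$$

Let $\zeta=\max_j\|\hat X_j-X_j\|$. There are three cases.

- Suppose $q<r$ and $\sigma>0$, and put $\tau=\sigma^{1/q}$. In level $g$, we have $\varepsilon_p\le C\tau^{g-1}$ and $\varepsilon_{n_g}>\tau^g$. For $p>n_{q-1}$, we have $\varepsilon_p\le\tau^{q-1}$. By (6) and (7), $\zeta\le C(\delta/\tau+\tau^{q-1})$.
- If $q=r$, each nonempty level has one element, and all discarded $\varepsilon_p$ vanish. So $\zeta\le C\delta$.
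- If $\sigma=0$, then $\delta=0$ and all discarded $\varepsilon_p$ vanish. So $\zeta=0$.

**All homes.** Let $\xi_i$ be the noise in the bill of home $i$. If $\zeta\le1$, formula (1) gives
$$\|\hat E_{ij}-E_{ij}\|\le C(\zeta+\delta+\|\xi_i\|).$$
If $\zeta>1$, the same bound follows from clipping. Finally, $\mathbb E(M^{-1}\sum_i\|\xi_i\|^2)^{1/2}\le\sqrt T\sigma$. Taking expectations proves the claim. ∎

### Proof of Theorem 1(ii)

Fix an interior pair $(H^\circ,S^\circ)$ and a policy with full access. Put
$$\tau=\sigma^{1/q},\qquad \eta=\tau^{q-1},\qquad \beta=\frac1{3N},\qquad D=N+t_{q+1}(r).$$

**The instances.** Split $\{1,\dots,r\}$ into $q+1$ consecutive blocks of sizes as equal as possible. Let $g(l)$ be the block containing $l$. The first $q$ blocks form $\{1,\dots,d\}$, where $d\le r-1\le N$.

For $j\le d$, take a vector $\theta_j\in\mathbb R^r$ supported on $\{j\}\cup\{l:g(l)>g(j)\}$. For $d<j\le N$, take a scalar $\theta_j$. Together these form $\theta\in\mathbb R^D$.

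Let $\|\theta\|\le\rho$, where $\rho\le1/4$ is a small constant. For $j\le d$, set
$$\omega_j=\tau^{g(j)-1}\ge\eta,\qquad \mu_j=\omega_j+\eta\theta_{jj}\in[\omega_j/2,\,3\omega_j/2].$$
Define $U_{jl}=\eta\theta_{jl}/\mu_j$ when $g(l)>g(j)$, and $U_{jl}=0$ otherwise. Then $\|U\|\le2\rho$. With $G=I+U$, let $E(\theta)$ have factors
$$h_i=Gh_i^\circ,\qquad S=S^\circ G^{-1},\qquad a_j=\begin{cases}\beta(\mathbf 1+\mu_je_j),&j\le d,\\ \beta(1+\eta\theta_j)\mathbf 1,&j>d.\end{cases}$$
The bills do not depend on $\theta$. Each entry of $a_j$ lies in $(0,5\beta/2]$, and each row of $H$ and $S$ moves by $O(\rho)$. So (A1)–(A3) hold strictly for small $\rho$.

**A linear approximation.** For $j\le d$, we have
$$\mu_je_j^\top G=(\omega_je_j+\eta\theta_j)^\top,\qquad G^{-1}e_j=e_j-G^{-1}Ue_j .$$
It follows that
$$G^{-1}\mathrm{diag}(a_j)G=\beta\big(I+e_j(\omega_je_j+\eta\theta_j)^\top-\Xi_j\big),\qquad \Xi_j=\mu_jG^{-1}Ue_je_j^\top G .$$
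An entry $U_{lj}$ can be nonzero only if $g(l)<g(j)$, and then $\omega_l\ge\omega_j/\tau$. Hence
$$\|Ue_j\|\le2\eta\tau\rho/\omega_j=2\sigma\rho/\omega_j .$$
Using $\|G\|\le3/2$ and $\|G^{-1}\|\le2$, we get $\|\Xi_j\|\le9\sigma\rho$.

Dropping $\Xi_j$ defines a tensor $F(\theta)$ for every $\theta\in\mathbb R^D$. It has the same bills, and
$$F_{ij}(\theta)=\begin{cases}\beta S^\circ h_i^\circ+\beta\langle\omega_je_j+\eta\theta_j,h_i^\circ\rangle S^\circ e_j,&1\le j\le d,\\ \beta(1+\eta\theta_j)S^\circ h_i^\circ,&j>d.\end{cases}$$
The map $F$ is affine, and each fiber depends on just one linear function of $\theta$. Moreover,
$$\|E_{ij}(\theta)-F_{ij}(\theta)\|\le C_1\sigma\rho\quad(\|\theta\|\le\rho),\qquad \|F(\theta)-F(\theta')\|_{\rm rms}\ge c_1\eta\|\theta-\theta'\|. \tag{8}$$
The second inequality uses $s_{\min}(H^\circ)\ge\sqrt M/\kappa$ and $s_{\min}(S^\circ)\ge2/\kappa$. Neither constant depends on $\rho$ or $M$.

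**One direction stays unobserved.** Run the policy on $F(\theta)$, with $\theta\sim\mathcal N(0,\nu^2I_D)$ and $\nu=\rho/\sqrt{10D}$. Condition on its random bits and on the noise. Its output is then determined by at most $K<D$ adaptively chosen linear measurements of $\theta$.

We use the standard Gaussian conditioning argument. After each measurement, the component of $\theta$ orthogonal to all measured directions is still centered isotropic Gaussian with variance $\nu^2$. This follows by induction, because the next direction is fixed given the earlier answers. At the end there is therefore a unit vector $w$, determined by the answers, such that $\langle w,\theta\rangle$ is conditionally $\mathcal N(0,\nu^2)$.

Let $F(\hat\theta)$ be the orthogonal projection of $\hat E$ onto the affine space $F(\mathbb R^D)$. A standard normal variable lies in any given interval of length one with probability less than $0.4$. So $|\langle w,\hat\theta-\theta\rangle|\ge\nu/2$ with probability at least $0.6$. By (8), on this event,
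$$\|\hat E-F(\theta)\|_{\rm rms}\ge c_1\eta\nu/2. \tag{9}$$
Markov's inequality gives $\Pr(\|\theta\|>\rho)\le0.1$. Hence there is a fixed $\theta$, with $\|\theta\|\le\rho$, for which (9) has probability at least $0.5$ under $F(\theta)$.

**Return to the true tensor.** Fix this $\theta$, and compare the policy's transcripts under $E(\theta)$ and $F(\theta)$. By (8), each installation contributes at most $C_1^2\rho^2/2$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality bound the total variation distance by $C_1\rho\sqrt K/2$. Choose $\rho$ so that this is at most $0.1$.

Then (9) has probability at least $0.4$ under $E(\theta)$. On that event,
$$\|\hat E-E(\theta)\|_{\rm rms}\ge\eta\,(c_1\nu/2-C_1\tau\rho)\ge c_1\nu\eta/4,$$
provided $\sigma\le\sigma_0$ for a small constant $\sigma_0$. Since $\eta=\sigma^{1-1/q}$, this is the claimed bound. A policy can always add noise, so the minimax error is nondecreasing in $\sigma$. This extends the bound to $\sigma_0<\sigma\le1$.

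For $q=1$, take $\eta=\omega_j=1$. Then $Ue_j=0$ for $j\le d$, so $E=F$, and the argument also works at $\sigma=0$.

**The bound $c\sigma$.** Use $(H^\circ,S^\circ)$ with $a_j=\beta\mathbf 1$ for $j\ge2$. Let $a_1$ be either $\beta\mathbf 1$ or $\beta(1+\rho\sigma)\mathbf 1$. The two tensors are at distance at least $c\rho\sigma$, and the transcripts have divergence at most $CK\rho^2$. For small $\rho$, their total variation distance is at most $1/2$. The triangle inequality then gives expected error at least $c\sigma$ on one of them. ∎

### Proof of Theorem 2

Call an instance *flat* if $a_l=\beta_l\mathbf 1$ for all $l\ge1$. Given a flat instance $(H,S,(\beta_l))$, an appliance $j$, an amplitude $\omega>0$ and a small $\theta\in\mathbb R^r$, put
$$G=I+\frac{e_1(\theta-\theta_1e_1)^\top}{1+\theta_1}.$$
Replace $h_i$ by $Gh_i$, $S$ by $SG^{-1}$, and $a_j$ by $\beta_j\mathbf 1+\omega(1+\theta_1)e_1$. The bills and all other appliances are unchanged. Since $Ge_1=e_1$,
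$$E_{ij}=\beta_jSh_i+\omega\langle e_1+\theta,h_i\rangle Se_1. \tag{10}$$
If appliance $j$ has fewer than $r$ sensors, some unit vector $w$ is orthogonal to the factors $h_i$ of all homes where it is metered. Moving $\theta$ along $w$ changes the tensor but not the distribution of any reading.

**Passive placement.** Start from an interior pair, with $\beta_l=\omega=1/(3N)$. The placement has the same distribution on all instances (10), because their bills agree. As $K<Nr$, some fixed $j$ receives fewer than $r$ sensors with probability at least $1/N$.

Draw $\theta$ uniformly from a sphere of small constant radius. On that event, reflection in $w^\perp$ preserves both the prior and the readings. It moves the tensor by at least $c|\langle w,\theta\rangle|$. The triangle inequality gives expected error at least a positive constant.

**Oracle ActSense.** Fix a month, an installation history, and two distinct unmetered pairs $(x,y)$ and $(x',y')$. On flat instances, the difference of their scores (5) is real analytic on the connected open set of positive $(H,S,(\beta_l))$. We check that it is not identically zero.

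- If $y\ne y'$, let $\beta_y\to\infty$. The matrix $A_x$ does not involve $\beta_y$, because $(x,y)$ is unmetered. So the first score diverges.
- If $y=y'$, multiply $h_x$ by a factor tending to infinity. The matrix $C_y$ does not involve $h_x$, so the first score again diverges.

In both cases the second score stays bounded, because $A_{x'}\succeq\lambda_1I$ and $C_{y'}\succeq\lambda_2I$.

There are finitely many such comparisons, so almost every flat instance has no ties. Choose one whose factors satisfy (A1)–(A3) strictly. By continuity, the entire installation schedule is constant on a neighborhood of it in the space of all factors.

This schedule gives some appliance $j$ fewer than $r$ sensors. For small $\omega$ and $\rho$, the instances (10) with $\theta=0$ and $\theta=\rho w$ both lie in the neighborhood. They have the same schedule and the same distribution of observations for every $\sigma$. Their tensors differ, because $H$ has full column rank. Every estimator has expected error at least half their distance on one of them. ∎

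### Bills without a remainder

Suppose $\sum_{j\ge1}a_j=\mathbf 1$ and $N\ge2r-1$. Running Algorithm 1 on $N-1$ appliances and subtracting from the bill attains each rate with $N-1+t_q(r)$ sensors.

For the lower bound, modify the instances in the proof of Theorem 1(ii) as follows:

- Keep $a_j$ for $j\le d$, and set $a_{d+j}=3\beta\mathbf 1-a_j$.
- Give appliances $2d+1,\dots,N-1$ free scalar parameters, as before.
- Let $a_N$ be the remainder, which is a positive multiple of $\mathbf 1$.

Each fiber of $F$ still depends on one linear function of $\theta$, and (8) still holds. The number of parameters is now $N-1-d+t_{q+1}(r)\ge N-r+t_{q+1}(r)$. The rest of the proof is unchanged. ∎
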